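# On the Finite Feasibility of a Smooth Penalty Algorithm for Semialgebraic Problems at Generic Constraint Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the smooth penalty algorithm of Liu, Wang and Zhao for minimizing $f\ge0$ on $\mathbb R^n$ subject to $m$ constraints $g_i\le\varepsilon$. Its iterates, which may be unbounded, are known to become feasible if the penalty values and the gradients are bounded and a generalized Mangasarian-Fromovitz condition (GMFCQ) holds. We ask at how many levels $\varepsilon$ this can fail for continuously differentiable semialgebraic data. The GMFCQ itself can fail on a whole interval of levels. Nevertheless, outside a finite set of levels, a run is eventually feasible if and only if its penalty values are bounded, and if and only if its constraint violation tends to zero. For polynomials of degree at most $d$ and runs with penalty values at most $M$, the number of infeasible iterates, averaged over any unit interval of levels, is $O(n\log(2md)+\log(1+M))$, whatever the coefficients are. Linear growth in $n$ cannot be avoided.

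## 1. Introduction

Given continuously differentiable functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ with $f\ge0$, we study the problems

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le\varepsilon,\quad i=1,\dots,m. \tag{NP$_\varepsilon$}$$

We call $\varepsilon\in\mathbb R$ the *level* and write $\Omega_\varepsilon$ for the feasible set. Smooth penalty methods replace the $l_1$ exact penalty function [1] by

$$F_{\beta,r}(x)=f(x)+r\sum_{i=1}^m\phi\left(\frac{\beta(g_i(x)-\varepsilon)}{r}\right), \tag{1.1}$$

where $\phi$ is a smooth convex approximation of $t^+=\max\{t,0\}$. They drive $r$ to zero and raise $\beta$ after each infeasible iterate. Their attraction is *finite feasibility*: only finitely many iterates are infeasible, so $\beta$ stops growing.

Gonzaga and Castillo [2] proved this property for bounded sequences of global minimizers under the Mangasarian-Fromovitz constraint qualification (MFCQ). Liu, Wang and Zhao [3] needed only stationary points $x^k$, and they allowed $\|x^k\|\to\infty$. They made three assumptions:

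- $(A_1)$ the values $F_{\beta_k,r_k}(x^k)$ are bounded;
- $(A_2)$ the gradients $\nabla f(x^k)$ and $\nabla g_i(x^k)$ are bounded;
- $(A_3)$ (GMFCQ) every subsequence has a further subsequence along which, for some vector $h$, $\limsup\nabla g_i(x^k)^Th<0$ for all $i$ with $\limsup g_i(x^k)\ge\varepsilon$.

Recent analyses of smoothed exact penalties also rest on regularity, namely an extended MFCQ in [4] and a uniform nonsingularity condition with bounded Jacobians in [5].

Assumptions $(A_2)$ and $(A_3)$ concern iterates that are unknown before the run. For the classical MFCQ there is a remedy: Bolte, Hochart and Pauwels [6] showed that for semialgebraic constraints it holds throughout $\Omega_\varepsilon$ at all but finitely many levels. But this says nothing about iterates without accumulation points, which is the case the GMFCQ was made for. Exact penalties on unbounded sets are studied in [7], for global optimal values and not for stationary points. So we ask:

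*For semialgebraic data, does the GMFCQ hold at all but finitely many levels? If it does not, does finite feasibility?*

The first answer is no (Example 3.5). The second is yes under $(A_1)$ alone. More precisely, we prove the following.

1. Outside a finite set of levels, finite feasibility is equivalent to $(A_1)$, and also to the convergence of the constraint violation to zero (Theorem 3.2). The iterates and the gradients may be unbounded.
2. For polynomial data and runs with a given bound in $(A_1)$, the number of infeasible iterates has an explicit bound whose average over the levels does not depend on the coefficients (Theorem 3.3).
3. At a nonexceptional level with a known feasible point, an inexact version that uses only gradient steps is finitely feasible with no assumption on its iterates (Corollary 3.4).

A prescribed level can be exceptional, even for one linear constraint (Example 3.6). Also, the theorem of [3] covers data that are not semialgebraic, where ours can fail (Example 3.8).

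Our tool is an inequality for approximate multipliers. It is related to the theorem of Kurdyka, Orro and Simon [8] that a $C^1$ semialgebraic function $g$ has finitely many limit values along sequences with $(1+\|x\|)\|\nabla g(x)\|\to0$. Without the weight there can be infinitely many; see [9] for consequences for error bounds. Differentiation along semialgebraic curves is the usual method in this subject, and it is also used in [6]. Estimates of near-critical values that are uniform in the coefficients go back to Yomdin [10], who worked on bounded domains. Our inequality holds on all of $\mathbb R^n$ and involves the objective, whose gradient may be unbounded.

Section 2 proves this inequality. Section 3 applies it to the algorithm and closes with four examples.

## 2. Bounds for Approximate Multipliers

As in [3], $\phi:\mathbb R\to\mathbb R_+$ is convex and continuously differentiable, with $\phi'(0)>0$, a finite limit at $-\infty$, $\phi(t)\ge t$, and $\phi(t)/t\to1$ as $t\to+\infty$. Convexity gives

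$$0\le\phi'\le1,\qquad t^+\le\phi(t)\le\phi(0)+t^+,\qquad |t|\phi'(t)\le\phi(0)\ \text{ for }t\le0. \tag{2.1}$$

The usual choices are $\log(1+e^t)$, $(t+\sqrt{t^2+4})/2$, and the function equal to $e^t$ for $t\le0$ and to $t+1$ for $t>0$.

From now on $f$ and the $g_i$ are semialgebraic, unless stated otherwise. We do not require this of $\phi$. For $x,\xi\in\mathbb R^n$ and $\lambda\in\mathbb R^m_+$, put

$$\|\xi\|_x=\Big(\sum_{j=1}^n(1+x_j^2)\xi_j^2\Big)^{1/2},$$

$$R(x,\lambda,\varepsilon)=1+\sum_{i=1}^m\lambda_i|g_i(x)-\varepsilon|+\Big\|\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)\Big\|_x .$$

We define

$$\omega(\varepsilon)=\inf_{x\in\mathbb R^n,\ 0\ne\lambda\ge0}\frac{f(x)+R(x,\lambda,\varepsilon)}{\|\lambda\|_1},\qquad E=\{\varepsilon\mid\omega(\varepsilon)=0\}, \tag{2.2}$$

and call the levels in $E$ *exceptional*. The function $\omega$ is semialgebraic. It is also 1-Lipschitz, being an infimum of 1-Lipschitz functions of $\varepsilon$.

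The set $E$ contains every level at which the MFCQ fails at some feasible point. To see this, take a nontrivial vanishing nonnegative combination of the active gradients and scale its coefficients to infinity.

We use two standard facts [11, 12]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a semialgebraic function $h(s)$ on $(0,s_0)$ either vanishes for small $s$ or has a convergent Puiseux expansion $cs^p+\cdots$ with $c\ne0$. Hence, for some $C$ and all small $s$,

$$s|h'(s)|\le C|h(s)|. \tag{2.3}$$

If $h(s)\to\infty$ as $s\downarrow0$, then $p<0$, and also $|h(s)|\le Cs|h'(s)|$ for a suitable $C$.

**Lemma 2.1.** *Let $(x(s),\lambda(s),\varepsilon(s))$, $0<s<s_0$, be a semialgebraic curve with $\lambda(s)\ge0$, and let $\hat f(s)=f(x(s))$. Then there is a $C$ such that, for small $s$,*

$$s\,\big|\hat f'+\|\lambda\|_1\varepsilon'\big|\le C\,R(x,\lambda,\varepsilon). \tag{2.4}$$

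*Proof.* With $\xi=\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)$, the chain rule gives

$$\hat f'+\|\lambda\|_1\varepsilon'=\sum_j\xi_jx_j'-\sum_i\lambda_i\,(g_i(x)-\varepsilon)'.$$

Apply (2.3) to each $x_j$ and each $g_i(x)-\varepsilon$, and use $\sum_j|x_j\xi_j|\le\sqrt n\|\xi\|_x$. □

**Proposition 2.2.**

(1) *The set $E$ is finite, and there is a $c>0$ such that, for all $\varepsilon$,*

$$\omega(\varepsilon)\ge c\,\Delta(\varepsilon),\qquad\text{where }\Delta(\varepsilon)=\min\{1,\operatorname{dist}(\varepsilon,E)\}. \tag{2.5}$$

(2) *For every $\varepsilon$ there is a $C_\varepsilon>0$ such that $f(x)\le C_\varepsilon R(x,\lambda,\varepsilon)$ for all $x$ and all $\lambda\ge0$.*

*Proof.* (1) Let $\varepsilon(s)$ be one of the functions $\varepsilon_0\pm s$ or $\pm1/s$. Choose semialgebraically $x(s)$ and $\lambda(s)\ne0$ with

$$f(x)+R(x,\lambda,\varepsilon(s))\le\big(\omega(\varepsilon(s))+s^2\big)\|\lambda\|_1 .$$

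By (2.4), and by (2.3) for $\hat f$, we have $s|\varepsilon'|\,\|\lambda\|_1\le C(\hat f+R)$ for small $s$. Therefore

$$\omega(\varepsilon(s))\ge s|\varepsilon'(s)|/C-s^2 .$$

Thus $\omega(\varepsilon)$ is at least a positive multiple of $|\varepsilon-\varepsilon_0|$ near any given $\varepsilon_0$, and at least a positive multiple of $|\varepsilon|$ near $\pm\infty$. The closed set $E$ is therefore discrete and bounded, hence finite. These estimates give (2.5) near $E$ and near $\pm\infty$. On the remaining compact set, $\omega$ is continuous and positive.

(2) Otherwise there is a semialgebraic curve $(x(s),\lambda(s))$ with $R(x,\lambda,\varepsilon)\le s\hat f(s)$. Since $R\ge1$, we have $\hat f(s)\to\infty$. Lemma 2.1 with constant $\varepsilon$ then gives $\hat f\le Cs|\hat f'|\le C'R\le C's\hat f$, which is false for small $s$. □

The constant $c$ depends on the data in an unspecified way. For polynomials we now obtain a bound that depends only on $n$, $m$ and the degree. We need a classical type of estimate for multivalent functions; compare its use for algebraic functions in [13].

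**Lemma 2.3.** *Let $h$ be holomorphic and without zeros in the disc $|\zeta-\zeta_0|<\rho$, and suppose that it takes no value at more than $p$ points. Then $|h'(\zeta_0)|\le(2\pi p/\rho)|h(\zeta_0)|$.*

*Proof.* Write $h=e^\psi$. Landau's constant is at least $1/2$ [14], which means that the image of $\psi$ contains a disc of every radius smaller than $\rho|\psi'(\zeta_0)|/2$. A disc of radius greater than $\pi p$ contains $p+1$ points that are congruent modulo $2\pi i$. Hence $\rho|\psi'(\zeta_0)|/2\le\pi p$. □

**Theorem 2.4.** *Let $f\ge0$ and $g_1,\dots,g_m$ be polynomials of degree at most $d$, where $d\ge1$, and put*

$$K=7m^{n+1}(2d+3)^{4n+2}.$$

*Then there is a set $S\subset\mathbb R$ of at most $K$ points such that*

$$\omega(\varepsilon)\ge\operatorname{dist}(\varepsilon,S)/K\quad\text{for all }\varepsilon\in\mathbb R. \tag{2.6}$$

*In particular $E\subseteq S$.*

*Proof.* Let $B=(2d+3)^{2n+1}$.

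(a) *Reduction to $m\le n+1$.* Given $(x,\lambda,\varepsilon)$, minimize $\sum_i\tilde\lambda_i|g_i(x)-\varepsilon|$ over all $\tilde\lambda\ge0$ with $\sum_i\tilde\lambda_i\nabla g_i(x)=\sum_i\lambda_i\nabla g_i(x)$ and $\|\tilde\lambda\|_1=\|\lambda\|_1$. An optimal vertex of this linear program has at most $n+1$ nonzero entries. So $\omega$ is the minimum of the corresponding functions for the subsystems of $\min\{m,n+1\}$ constraints. There are at most $m^{n+1}$ such subsystems.

It therefore suffices to find, for $m\le n+1$, a set $S$ with $|S|\le2B^2$ and $\operatorname{dist}(\varepsilon,S)\le7B^2\omega(\varepsilon)$. The union of these sets then satisfies (2.6).

(b) *A differential identity.* Let $q=n+m\le2n+1$, and note that $(q+1)d\le B$. Introduce the $q$ variables $y=(x,\mu_0,\mu_1,\dots,\mu_{m-1})$, and put

$$\mu_m=1-\sum_{i=1}^{m-1}\mu_i,\qquad \xi=\mu_0\nabla f(x)+\sum_{i=1}^m\mu_i\nabla g_i(x).$$

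Define polynomials in $(y,\varepsilon)$ by

$$(h_0,\dots,h_q)=(f,\ g_1-\varepsilon,\dots,g_m-\varepsilon,\ x_1,\dots,x_n),$$

$$(c_0,\dots,c_q)=(\mu_0,\ \mu_1,\dots,\mu_m,\ -\xi_1,\dots,-\xi_n),$$

and let $z_a=c_ah_a$. Then $\deg h_a\le d$ and $\deg z_a\le d+1$. Since $\mu_1+\dots+\mu_m=1$,

$$\sum_{a=0}^qc_a\,\mathrm dh_a=-\mathrm d\varepsilon. \tag{2.7}$$

Taking $\mu_0=1/\|\lambda\|_1$ and $\mu_i=\lambda_i/\|\lambda\|_1$ in (2.2) shows that

$$\inf_{y\in\mathbb R^q}\|z(y,\varepsilon)\|\le\omega(\varepsilon). \tag{2.8}$$

(c) *A curve through near-minimizers of $\|z\|$.* We use a coercive perturbation, as in the critical point method of [11]. For $\sigma>0$ let

$$G_\sigma(y,\varepsilon)=\sum_{a=0}^q z_a^2+\sigma\sum_{l=1}^qy_l^{2d+4},\qquad \Gamma=\{(y,\varepsilon)\in\mathbb C^{q+1}\mid\nabla_yG_\sigma=0\}.$$

The $l$th equation of $\Gamma$ expresses $y_l^{2d+3}$ as a polynomial of degree at most $2d+1$. Hence $\|y\|\le C_\sigma(1+|\varepsilon|)$ on $\Gamma$. The projection of $\Gamma$ to the $\varepsilon$-plane is thus proper. Its fibres are compact algebraic sets, so they are finite.

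As $\Gamma$ is defined by $q$ equations, each irreducible component $\Gamma_\nu$ has dimension at least one. It is therefore a curve on which $\varepsilon$ is not constant. By Bézout's inequality, the degrees $b_\nu$ of the components have sum at most $(2d+3)^q\le B$.

Let $S_\sigma\subset\mathbb C$ consist of the following points:

- the branch values of $\varepsilon$ on the normalization of each $\Gamma_\nu$;
- the $\varepsilon$-coordinates of the zeros of $h_a$ on $\Gamma_\nu$, for all $a,\nu$ such that $h_a\not\equiv0$ on $\Gamma_\nu$.

The genus of $\Gamma_\nu$ is at most $(b_\nu-1)(b_\nu-2)/2$, and $\varepsilon$ has degree at most $b_\nu$ on it. By the Riemann-Hurwitz formula it contributes at most $b_\nu(b_\nu-1)$ branch values. By Bézout's inequality there are at most $(q+1)dB$ points of the second kind. Thus $|S_\sigma|\le2B^2$.

(d) *The estimate.* Fix $\varepsilon_0\in\mathbb R$. Let $y^0\in\mathbb R^q$ minimize the coercive function $G_\sigma(\cdot,\varepsilon_0)$, so that $(y^0,\varepsilon_0)$ lies on some $\Gamma_\nu$. Suppose that the disc $|\varepsilon-\varepsilon_0|<\rho$ avoids $S_\sigma$. Over this disc the normalization of $\Gamma_\nu$ is an unramified covering. Hence there is a holomorphic map $y(\varepsilon)$ on the disc with $(y(\varepsilon),\varepsilon)\in\Gamma_\nu$ and $y(\varepsilon_0)=y^0$.

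Each function $h_a(y(\varepsilon),\varepsilon)$ is either constant, or has no zeros and takes each value at no more than $dB$ points, again by Bézout's inequality. In both cases $|h_a'|\le(2\pi dB/\rho)|h_a|$ at $\varepsilon_0$, using Lemma 2.3 in the second case. Now (2.7) gives

$$1=\Big|\sum_ac_ah_a'\Big|\le\frac{2\pi dB}{\rho}\sum_a|z_a(y^0,\varepsilon_0)|\le\frac{7B^2}{\rho}\,G_\sigma(y^0,\varepsilon_0)^{1/2}.$$

It follows that $S_\sigma$ is nonempty and, by the choice of $y^0$, that

$$\operatorname{dist}(\varepsilon,S_\sigma)\le7B^2\,G_\sigma(y,\varepsilon)^{1/2}\quad\text{for all real }y,\varepsilon. \tag{2.9}$$

Let $\sigma\to0$ along a sequence for which the points of $S_\sigma$, suitably numbered, converge in $\mathbb C\cup\{\infty\}$. Let $S$ consist of the real parts of the finite limits. Then $|S|\le2B^2$, and (2.9) gives $\operatorname{dist}(\varepsilon,S)\le7B^2\|z(y,\varepsilon)\|$ for all real $y,\varepsilon$. Together with (2.8), this completes the proof. □

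## 3. The Algorithm and Its Finite Feasibility

Fix a level $\varepsilon$ and write $F_k=F_{\beta_k,r_k}$. With all $\delta_k=0$, the following is the algorithm of [3] applied to (NP$_\varepsilon$).

**Algorithm**

*Step 0.* Choose $0<\eta_1<1<\eta_2$ and tolerances $\delta_k\in[0,1]$ with $\delta_k\to0$. Set $\beta_1=r_1=1$ and $k=1$.

*Step 1.* Compute any $x^k$ with

$$\|\nabla F_k(x^k)\|_{x^k}\le\delta_k. \tag{3.1}$$

*Step 2.* Set $r_{k+1}=\eta_1r_k$. Set $\beta_{k+1}=\beta_k$ if $x^k\in\Omega_\varepsilon$, and $\beta_{k+1}=\eta_2\beta_k$ if not.

*Step 3.* Increase $k$ by one and go to Step 1.

A *run* is any infinite sequence obtained in this way. For a run we put

$$\lambda_i^k=\beta_k\phi'\left(\frac{\beta_k(g_i(x^k)-\varepsilon)}{r_k}\right),\qquad v_k=\sum_{i=1}^m(g_i(x^k)-\varepsilon)^+ .$$

We also write $R_k=R(x^k,\lambda^k,\varepsilon)$ and $b=2+m\phi(0)$.

**Lemma 3.1.** *For every $k$,*

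$$\sum_i\lambda_i^k|g_i(x^k)-\varepsilon|\le\beta_kv_k+mr_k\phi(0), \tag{3.2}$$

$$R_k\le b+\beta_kv_k,\qquad f(x^k)+\beta_kv_k\le F_k(x^k). \tag{3.3}$$

*If $x^k\notin\Omega_\varepsilon$, then*

$$\phi'(0)\,\omega(\varepsilon)\,\beta_k\le f(x^k)+R_k. \tag{3.4}$$

*Proof.* By (2.1), a violated constraint contributes at most $\beta_k(g_i(x^k)-\varepsilon)$ to the left side of (3.2), and any other constraint contributes at most $r_k\phi(0)$. Since $\nabla F_k(x^k)=\nabla f(x^k)+\sum_i\lambda_i^k\nabla g_i(x^k)$, the first inequality in (3.3) follows from (3.1) and (3.2). The second follows from $\phi(t)\ge t^+$. Finally, a violated constraint has $\lambda_i^k\ge\beta_k\phi'(0)$, so (3.4) follows from (2.2). □

**Theorem 3.2.** *Let $f\ge0$ and $g_1,\dots,g_m$ be continuously differentiable and semialgebraic, and let $\varepsilon$ lie outside the finite set $E$. Then the following hold.*

(1) *There is a $\gamma>0$, depending only on the data, $\varepsilon$ and $\phi$, such that every iterate with $\beta_k\ge b/\gamma$ has either $v_k=0$ or $v_k\ge\gamma$.*

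(2) *For every run, these statements are equivalent:*

- (i) *$(A_1)$ holds;*
- (ii) *$v_k\to0$;*
- (iii) *$x^k\in\Omega_\varepsilon$ for all large $k$.*

(3) *If they hold, then $\{\lambda^k\}$ is bounded, $\lambda_i^k(g_i(x^k)-\varepsilon)\to0$ for all $i$, and every accumulation point of $\{x^k\}$ is a Karush-Kuhn-Tucker (KKT) point of* (NP$_\varepsilon$).

*Proof.* (1) Put $\gamma=\phi'(0)\omega(\varepsilon)/(2+2C_\varepsilon)$. If $v_k>0$, then (3.4), Proposition 2.2(2) and (3.3) give

$$2\gamma\beta_k\le R_k\le b+\beta_kv_k .$$

Hence $v_k\ge2\gamma-b/\beta_k\ge\gamma$.

(2) If (iii) fails, then $\beta_k\to\infty$. By (1) and (3.3), infinitely many $k$ satisfy $v_k\ge\gamma$ and $F_k(x^k)\ge\gamma\beta_k$. So (i) and (ii) both fail.

If (iii) holds, then (ii) is clear, and $R_k\le b$ for large $k$. Proposition 2.2(2) and (2.1) give $F_k(x^k)\le C_\varepsilon b+m\phi(0)$ for these $k$, which proves (i).

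(3) Under (iii), $\beta_k$ is eventually constant, and $0\le\lambda_i^k\le\beta_k$. The second assertion follows from (3.2). If a subsequence of $\{x^k\}$ converges, pass to a further one on which $\lambda^k$ converges. Then (3.1) and (3.2) yield the KKT conditions in the limit. □

The set $E$ depends on neither $\phi$, $\eta_1$, $\eta_2$, nor the choice of stationary points. Since it is finite, the theorem applies to every sufficiently small relaxation or tightening of a given problem.

We next count the infeasible iterates. Let $N_M(\varepsilon)$ be the supremum of their number over all runs with $F_k(x^k)\le M$ for all $k$, and let it be zero if there is no such run. We write $\log^+$ for the positive part of the logarithm.

**Theorem 3.3.** *Let $M\ge0$.*

(1) *For data as in Theorem 3.2 and $\varepsilon\notin E$, with $c$ and $\Delta$ as in (2.5),*

$$N_M(\varepsilon)\le1+\log^+_{\eta_2}\frac{M+b}{c\,\phi'(0)\,\Delta(\varepsilon)}. \tag{3.5}$$

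(2) *For polynomial data as in Theorem 2.4 and every integer $j\ge0$, the levels $\varepsilon\in\mathbb R$ with $N_M(\varepsilon)>j$ are covered by at most $K$ intervals of total length at most*

$$Q\,\eta_2^{-j},\qquad\text{where }Q=\frac{2K^2(M+b)}{\phi'(0)}. \tag{3.6}$$

*Consequently, $N_M$ is bounded above by a measurable function whose mean over any interval of length $\ell$ is at most*

$$\log^+_{\eta_2}\frac Q\ell+1+\frac{\eta_2}{\eta_2-1}=O\Big(n\log(2md)+\log^+\frac{1+M}{\ell}\Big). \tag{3.7}$$

*The implied constant depends only on $\phi$ and $\eta_2$.*

*Proof.* The $(j+1)$st infeasible iterate is computed with $\beta_k=\eta_2^j$. By (3.3) and (3.4), $N_M(\varepsilon)>j$ therefore implies

$$\phi'(0)\,\omega(\varepsilon)\,\eta_2^j\le M+b. \tag{3.8}$$

Combining this with (2.5) proves (1).

For polynomial data, (2.6) and (3.8) place $\varepsilon$ within distance $K(M+b)/(\phi'(0)\eta_2^j)$ of $S$. Call this neighbourhood $U_j$. It is a union of at most $K$ intervals whose total length is at most (3.6). The sum over $j\ge0$ of the indicator functions of the $U_j$ bounds $N_M$, and its mean is at most

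$$\sum_{j\ge0}\min\{1,(Q/\ell)\eta_2^{-j}\}.$$

Splitting this sum at $j=\lceil\log^+_{\eta_2}(Q/\ell)\rceil$ gives (3.7). □

These bounds count infeasible iterates. They do not bound the index of the last one or the work in Step 1.

In [3] the existence of stationary points is a further assumption. With positive tolerances, both this assumption and $(A_1)$ can be dispensed with.

**Corollary 3.4.** *Let the data be as in Theorem 3.2, let $\varepsilon\notin E$, and suppose that a point $x^0\in\Omega_\varepsilon$ is known and that all $\delta_k>0$. Then Step 1 can always be completed by finitely many gradient steps, in such a way that $F_k(x^k)\le M:=f(x^0)+m\phi(0)$. The resulting run is eventually feasible, and its number of infeasible iterates obeys (3.5).*

*Proof.* Substitute $x_j=\sinh y_j$ and put $H(y)=F_k(x)$. Then $H\ge0$ and $\|\nabla H(y)\|=\|\nabla F_k(x)\|_x$. Apply the gradient method with the Armijo rule to $H$. Start at $x^0$, or at any point where $F_k$ is no larger.

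If $\|\nabla H\|$ stayed above $\delta_k$, the Armijo inequality would make the step lengths summable. The inner iterates would then converge, and their limit would be stationary [15, Section 1.2], a contradiction. So (3.1) is reached in finitely many steps, and $F_k(x^k)\le F_k(x^0)\le M$. Theorems 3.2 and 3.3 now apply. □

In the examples, $\phi$ is any of the three usual functions of Section 2. Thus $\phi'>0$ and $\phi(0)\le1$.

**Example 3.5** (the GMFCQ fails on an interval of levels). On $\mathbb R^2$ put

$$w=\sqrt{1+x_2^2}-x_2,\qquad u=x_1w.$$

The map $x\mapsto(u,w)$ is a semialgebraic diffeomorphism onto $\mathbb R\times(0,\infty)$. Let

$$f=(u-1)^2+w^2,\qquad g_1=u,\qquad g_2=-w-1,\qquad -1<\varepsilon<1 .$$

The stationarity equations for $F_k$ are

$$2(1-u)=\beta_k\phi'\Big(\frac{\beta_k(u-\varepsilon)}{r_k}\Big),\qquad 2w=\beta_k\phi'\Big(\frac{-\beta_k(w+1+\varepsilon)}{r_k}\Big).$$

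By monotonicity they have exactly one solution $(u_k,w_k)$, and $w_k>0$. So with $\delta_k=0$ there is exactly one run.

The second constraint always holds, and $u_k>\varepsilon$ forces $\beta_k\phi'(0)\le2(1-\varepsilon)$. Hence the run is eventually feasible. For large $k$, (3.2) then reads

$$2(1-u_k)|u_k-\varepsilon|+2w_k(w_k+1+\varepsilon)\le2r_k\phi(0).$$

Therefore $u_k\to\varepsilon$ and $w_k\to0$, and so $x_2^k\to+\infty$. It follows that $g_1(x^k)\to\varepsilon$, while

$$\nabla g_1(x^k)=\Big(w_k,\ -u_k\big/\sqrt{1+(x_2^k)^2}\Big)^T\longrightarrow0 .$$

The GMFCQ thus fails along every subsequence, at every level in $(-1,1)$.

The same problem shows that the weight in (3.1) is needed. Suppose that we only required $(1+\|x^k\|)^p\|\nabla F_k(x^k)\|\le\delta_k$, with $0\le p<1$ and $\delta_k>0$. For fixed $k$, take $u=\varepsilon+r_k/\beta_k$ and let $x_2\to+\infty$. Then $\|x\|=O(x_2)$ and $\|\nabla F_k(x)\|=O(1/x_2)$, so the weaker test is eventually passed. Choosing such points gives a sequence that satisfies $(A_1)$ and is never feasible. This happens at every level in $(-1,1)$, in particular for the ordinary gradient test $p=0$.

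**Example 3.6** (an exceptional level that comes from infinity). Let

$$f=4(x_1x_2^2-1)^2+(x_1x_2-1)^2,\qquad g_1=x_1,\qquad -1\le\varepsilon\le0 .$$

The MFCQ holds everywhere, and the GMFCQ holds along every sequence. For $x_1\le0$ we have $F_k\ge4$. On the other hand, the points $(t^2,1/t)$ with $t\downarrow0$ show that $\inf F_k\le2+\beta_k|\varepsilon|$.

Consider runs with $F_k(x^k)<\inf F_k+1$. For $\delta_k>0$ they exist, by the proof of Corollary 3.4. They satisfy $F_k(x^k)\le7$, because $F_k(-1,0)\le6$. Their iterates are infeasible as long as $\beta_k|\varepsilon|\le1$.

At $\varepsilon=0$ these runs are never feasible, so $0\in E$. For $\varepsilon<0$ we get $N_7(\varepsilon)\ge\log_{\eta_2}(1/|\varepsilon|)$. Thus (3.5) is sharp up to an additive constant as $\varepsilon\uparrow0$.

At $\varepsilon=0$ one can even use exact global minimizers. Points with $x_1\le0$ or $x_2=0$ have $F_k\ge4$. Elsewhere, use the coordinates $p=x_1x_2^2>0$ and $q=x_1x_2\ne0$, in which

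$$F_k=4(p-1)^2+(q-1)^2+r_k\phi\big(\beta_kq^2/(r_kp)\big).$$

On the half-plane $p>0$, the set where this expression is at most $2$ is compact and contains $(1,0)$. So the minimum is attained. It is attained with $q\ne0$, since the derivative in $q$ equals $-2$ at $q=0$. Hence $(A_2)$ cannot simply be deleted from the theorem of [3], and the exceptional levels cannot be read off from the constraints alone.

**Example 3.7** (linear growth in $n$). Let $f=0$ and

$$g_1=\sum_{j=1}^n2^{-j}(3x_j^2-2x_j^3),\qquad 0\le\varepsilon<1/2 .$$

The points of $\{0,1\}^n$ are stationary for every $F_k$. On them, $g_1$ takes all the values $l2^{-n}$ with $0\le l<2^n$.

While $\beta_k\le2^n$, let $x^k$ be one of these points with $\varepsilon<g_1(x^k)\le\varepsilon+2^{-n}$. Afterwards let $x^k=0$. Then $F_k(x^k)\le2$ for all $k$. Hence $N_2(\varepsilon)>n\log_{\eta_2}2$ at every level in $[0,1/2)$. So for one cubic constraint, the order $n$ in (3.7) is exact.

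**Example 3.8** (real analytic data do not suffice). Let $n=1$, $f=0$ and $g_1(x)=\sin x\,\sin(x^2)$. Take an interval $[\alpha_1,\alpha_2]\subset(0,1)$ with $\alpha_1<\alpha_2$. For large integers $l$, the interval $2\pi l+[\arcsin\alpha_1,\arcsin\alpha_2]$ contains a whole positive arch of $\sin(x^2)$. The maximum of $g_1$ on this arch is a critical value in $[\alpha_1,\alpha_2]$. So the critical values of $g_1$ are dense in $(0,1)$.

At any level $\varepsilon\in(0,1)$ we may therefore choose critical points $x^k$ with $\varepsilon<g_1(x^k)\le\varepsilon+1/\beta_k$. They form a run that satisfies $(A_1)$ and is never feasible.

## References

[1] W. I. Zangwill, "Non-linear programming via penalty functions," *Management Science*, vol. 13, pp. 344–358, 1967.

[2] C. C. Gonzaga and R. A. Castillo, "A nonlinear programming algorithm based on non-coercive penalty functions," *Mathematical Programming*, vol. 96, pp. 87–101, 2003.

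[3] B. Liu, C. Wang, and W. Zhao, "On the convergence of a smooth penalty algorithm without computing global solutions," *Journal of Applied Mathematics*, vol. 2012, Article ID 620949, 2012.

[4] E. G. Birgin, O. P. Ferreira, G. Haeser, N. Maculan, L. Mallma Ramirez, and L. F. Prudente, "Smoothing $\ell_1$-exact penalty method for intrinsically constrained Riemannian optimization problems," preprint, Optimization Online, 2025.

[5] S. Zuo, Q. Lin, W. Liu, and Y. Xu, "First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization," arXiv:2611.19887, 2026.

[6] J. Bolte, A. Hochart, and E. Pauwels, "Qualification conditions in semialgebraic programming," *SIAM Journal on Optimization*, vol. 28, pp. 1867–1891, 2018.

[7] L. Jiao, T.-S. Pham, and N. V. Tuyen, "Exact penalty functions in optimization with unbounded constraint sets," arXiv:2507.03424, 2025.

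[8] K. Kurdyka, P. Orro, and S. Simon, "Semialgebraic Sard theorem for generalized critical values," *Journal of Differential Geometry*, vol. 56, pp. 67–92, 2000.

[9] H.-V. Hà and P.-D. Hoàng, "Fedoryuk values and stability of global Hölderian error bounds for polynomial functions," arXiv:1902.05972, 2019.

[10] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, vol. 264, pp. 495–515, 1983.

[11] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[13] N. Roytwarf and Y. Yomdin, "Bernstein classes," *Annales de l'Institut Fourier*, vol. 47, pp. 825–858, 1997.

[14] L. V. Ahlfors, "An extension of Schwarz's lemma," *Transactions of the American Mathematical Society*, vol. 43, pp. 359–364, 1938.

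[15] D. P. Bertsekas, *Nonlinear Programming*, 2nd edition, Athena Scientific, 1999.
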